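\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,bm,amsmath,amssymb,amsthm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\DeclareMathOperator{\lm}{lm}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\AAut}{A\text{-}Aut}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_2}

\begin{document}
\title{The Cost of Keeping the Affine Automorphisms of Polar Codes under Pre-Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation-based decoding of polar codes relies on automorphisms, and the affine automorphisms of a decreasing monomial code are known to form a block lower-triangular affine (BLTA) group. A pre-transformation improves such a code by removing minimum-weight codewords, but it usually removes automorphisms as well. In this paper, we determine the trade-off. Over all decreasing monomial codes of length $N=2^n$, the largest factor by which a pre-transformation can reduce the number of minimum-weight codewords is $\Theta(\sqrt N)$ if the complete affine automorphism group is kept. It is $N^{\Theta(\sqrt{1+\log h})}$ if at least a fraction $1/h$ of the group is kept, where $1\le h\le 2^{n^2}$. For $2\le r\le n-3$, we also find the exact smallest number of minimum-weight codewords of a linear code that has the parameters of the Reed-Muller code $RM(r,n)$ and is invariant under the lower-triangular affine (LTA) group.
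\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve capacity under successive cancellation (SC) decoding, and two methods are widely used to strengthen them at finite length. The first changes the code. An upper-triangular pre-transformation \cite{lzg}, as in polar subcodes \cite{sub} and polarization-adjusted convolutional (PAC) codes \cite{pac}, removes low-weight codewords. The effect is large. The Reed-Muller (RM) code of length $2^n$ and order $r=\lfloor n/2\rfloor$ has $2^{\Theta(n^2)}$ minimum-weight codewords, and a random pre-transformation leaves $2^{3r+O(\log r)}$ on average \cite{spec}. The second method changes the decoder. Automorphism ensemble (AE) decoding \cite{ae} runs independent decoders on permuted copies of the received word, so it needs a code with many automorphisms.

The affine automorphisms of plain polar codes are well understood. Every decreasing monomial code is invariant under the LTA group \cite{bardet} and under a BLTA group determined by its information set \cite{blta}. Li \emph{et al.} \cite{complete} proved that it has no other affine automorphism. One would like to carry this group over to pre-transformed codes and so combine the two methods. However, PAC codes are in general not even LTA-invariant \cite{dr}. The closest work is that of Gelincik, Pillet and Giard \cite{gpg}, who designed dynamic frozen bits for RM codes that remove minimum-weight codewords and are stable under certain permutations of the variables. Lower bounds on the number of minimum-weight codewords of pre-transformed codes appear in \cite{dr,tree}. They do not take symmetry into account, and by \cite{spec} a bound valid for all pre-transformations of the above RM code is at most polynomial in the length. We know of no earlier bound in terms of the automorphisms that survive.

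In this paper, we prove such a bound for all decreasing information sets and construct codes that match it. If the complete group of \cite{complete} is kept, the number of minimum-weight codewords drops by a factor less than $2\sqrt N$, and this is tight up to a constant. If a subgroup of index $h$ is kept, whatever its structure, the factor is at most $N^{7+6\sqrt{\log h}}$, and the exponent is tight up to a constant for $h\le 2^{n^2}$. Thus, for suitable codes, keeping a small constant fraction of the group allows any fixed power of $N$. In contrast, bringing the above RM code down to $N^{O(1)}$ minimum-weight codewords requires $h=2^{\Omega(n^2)}$. Section II collects the background, Section III contains the theorems and proofs, and Section IV concludes.

\section{Background}

\subsection{Polar Codes as Monomial Codes}
Let $N=2^n$ and $[i,j]=\{i,\dots,j\}$. Logarithms are binary. A word of length $N$ is a Boolean function of $x_0,\dots,x_{n-1}$. For $S\subseteq[0,n-1]$ let $x_S=\prod_{i\in S}x_i$. We identify $x_S$ with $S$, and we order monomials by their \emph{value} $\sum_{i\in S}2^i$. The rows of the polar transform are the monomials in decreasing order of value. The code spanned by a nonempty information set $M$ of monomials is $C(M)$. In particular, $RM(r,n)$ is spanned by all $x_S$ with $|S|\le r$. Its minimum-weight words are the indicators of the flats (affine subspaces) of codimension $r$ \cite[Ch.~13]{ms}.

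\subsection{Decreasing Monomial Codes}
Write $T\preceq S$ if $T$ arises from $S$ by repeatedly deleting an element or replacing it with a smaller absent one. The set $M$ is \emph{decreasing} if $T\preceq S\in M$ implies $T\in M$. Throughout, $r$ is the largest degree in $M$, and
\[
d=2^{n-r},\qquad t=\min\{r,n-r\}.
\]
Let $A_d(C)$ be the number of words of weight $d$ in $C$, and let $\lm(f)$ be the largest monomial of a word $f\ne0$. Put
\[
\lambda(S)=|\{(i',i):i'<i,\ i'\notin S,\ i\in S\}|=\sum_{i\in S}i-\binom{|S|}{2}.
\]
By \cite{bardet}, each $r$-set $S$ is the leading monomial of exactly $2^{r+\lambda(S)}$ words of weight $d$ in $RM(r,n)$, and for decreasing $M$,
\begin{equation}\label{count}
A_d(C(M))=\sum_{S\in M,\ |S|=r}2^{r+\lambda(S)}.
\end{equation}
For $RM(r,n)$ the sum is $2^r\gb{n}{r}$, where the bracket is a Gaussian binomial coefficient.

\subsection{Automorphisms of Decreasing Monomial Codes}
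An invertible affine map $g(x)=\bm Ax+\bm b$ acts on words by $f\mapsto f\circ g$. It lies in $LTA(n)$ if $\bm A$ is lower triangular, and in $BLTA(\bm s,n)$ if $\bm A$ is block lower triangular with diagonal block sizes $\bm s=(s_1,s_2,\dots)$. Let $Aut(C)$ be the permutation automorphism group of $C$, and let $\AAut(M)$ be the group of affine automorphisms of $C(M)$. The theorem of \cite{complete} states that every decreasing $M$ has a block profile $\bm s$ with
\begin{equation}\label{li}
\AAut(M)=BLTA(\bm s,n).
\end{equation}

\subsection{Pre-Transformed Codes}
A \emph{pre-transformation} of $C(M)$ is a linear code $C$ with a basis $\{f_S:S\in M\}$ such that $\lm(f_S)=S$. Equivalently, an upper unitriangular matrix is placed before the polar transform. Every nonzero linear code of length $N$ has this form, with $M$ its set of leading monomials. If $M$ is decreasing, then $C$ again has minimum distance $d$ (see \cite{lzg,dr}; this also follows from Lemmas~\ref{basic} and \ref{prod}). We therefore measure the improvement by the \emph{gain}
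\[
\Gamma(C)=A_d(C(M))/A_d(C).
\]

\section{Analysis on Automorphisms of Pre-Transformed Codes}
In this section, we state the trade-off and reduce it to a lower bound on $A_d(C)$ and a construction. We then prove both.

\subsection{Notations and Definitions}
For a pre-transformation $C$ of a decreasing monomial code $C(M)$, define the indices
\begin{align*}
h(C)&=[\AAut(M):\AAut(M)\cap Aut(C)],\\
h_0(C)&=[LTA(n):LTA(n)\cap Aut(C)].
\end{align*}
Since $LTA(n)\subseteq\AAut(M)$, we have $h_0(C)\le h(C)$. Let $G(n,h)$ be the maximum of $\Gamma(C)$ over all decreasing $M$ in $n$ variables and all pre-transformations $C$ with $h(C)\le h$.

For $0\ne v\in\F^n$, let $p(v)$ be the smallest $i$ with $v_i=1$, and let $D_vf(x)=f(x+v)+f(x)$. For the unit vectors $e_i$, write $\partial_i=D_{e_i}$ and $\partial_S=\prod_{i\in S}\partial_i$. The \emph{pivot set} of independent vectors $v_1,\dots,v_q$ is the $q$-set of values that $p$ takes on the nonzero vectors of their span. We write $J+1=\{i+1:i\in J\}$.

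Let $\ell$ be a nonzero linear form in the variables below $p(v)$. The map $x\mapsto x+\ell(x)v$ lies in $LTA(n)$ and sends $f$ to $f+\ell D_vf$. We call the pair $(v,\ell)$ \emph{admissible} for a linear code $C$ if this map lies in $Aut(C)$. In that case the operator $\ell D_v$ maps $C$ into itself. In particular, an LTA-invariant linear code is closed under every $x_{i'}\partial_i$ with $i'<i$, and translations show that it is closed under every $\partial_i$.

An $r$-set $T$ is \emph{realized} if $C$ contains a word of weight $d$ with leading monomial $T$.

\subsection{Analysis on the Trade-off}
Our main result is the following.

\begin{theo}\label{main}
As $n\to\infty$, we have $G(n,1)=\Theta(\sqrt N)$, and uniformly for $1\le h\le 2^{n^2}$,
\[
\log G(n,h)=\Theta\big(n\sqrt{1+\log h}\big).
\]
\end{theo}

It follows from the next two theorems.

\begin{theo}\label{lower}
Let $C$ be a pre-transformation of a decreasing monomial code.

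(a) If $h_0(C)=1$, then $\Gamma(C)<2^{t+1}\le2\sqrt N$.

(b) In general, $\Gamma(C)\le N^{7+6\sqrt{\log h_0(C)}}$.
\end{theo}

\begin{theo}\label{constr}
Let $j\ge1$ and $t=\min\{r,n-r\}\ge5j$. There is a decreasing $M$ of largest degree $r$, obtained from the information set of $RM(r,n)$ by deleting fewer than $n$ monomials, and a pre-transformation $C$ of $C(M)$ such that
\[
h(C)\le2^{16j^2},\qquad \Gamma(C)\ge2^{j(t-5j-5)-5}.
\]
For $j=1$, this code has $h(C)=1$.
\end{theo}

\begin{proof}[Proof that Theorems \ref{lower} and \ref{constr} imply Theorem \ref{main}]
The upper bounds on $G$ follow from $h_0(C)\le h(C)$. For the lower bounds, let $n\ge80$ and $r=t=\lfloor n/2\rfloor$. Taking $j=1$ gives $G(n,1)\ge2^{t-15}$. For general $h$, take
\[
j=\min\big\{\max\{1,\lfloor\tfrac14\sqrt{\log h}\rfloor\},\ \lfloor t/20\rfloor\big\}.
\]
Then $h(C)\le h$ and $\log\Gamma(C)\ge j(3t/4-10)\ge jt/2$. Since $\sqrt{\log h}\le n$, we have $j=\Omega(\sqrt{1+\log h})$.
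\end{proof}

For the parameters of RM codes, the same tools give the exact optimum.

\begin{theo}\label{exact}
Let $2\le r\le n-3$. Among all $LTA(n)$-invariant linear codes with the length, dimension and minimum distance of $RM(r,n)$, the smallest value of $A_d$ is
\begin{equation}\label{opt}
2^r\gb{n}{r}-2^{2n+2r-6}\gb{n-5}{r-2}.
\end{equation}
This is at most $10\cdot2^{-t}A_d(RM(r,n))$. It is attained by
\begin{equation}\label{twist}
\{f+x_0x_1x_2\,\partial_{n-2}\partial_{n-1}f:\ f\in RM(r,n)\},
\end{equation}
which is invariant under $BLTA((3,n-5,2),n)$.
\end{theo}

Table~\ref{tab} lists the first cases of rate $1/2$. The value $364$ is already known from the singly-even self-dual $[32,16,8]$ codes \cite{cs}.

\begin{table}[htbp]
\caption{Number of minimum-weight codewords}\label{tab}
\centering
\begin{tabular}{lrr}
\hline
Parameters & RM code & Best LTA-invariant linear code\\
\hline
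$[32,16,8]$ & 620 & 364\\
$[128,64,16]$ & 94\,488 & 45\,336\\
$[512,256,32]$ & 52\,955\,952 & 16\,255\,792\\
\hline
\end{tabular}
\end{table}

\subsection{Analysis on the Lower Bound}
The plan is to use admissible pairs to turn a codeword with leading monomial $S$ into a word of weight $d$ whose leading monomial is not far below $S$. The orbit of this word is then large. We need four lemmas.

\begin{Le}\label{basic}
Let $\lm(f)=S$.

(a) $\lm(f\circ g)=S$ for every $g\in LTA(n)$.

(b) If $Q\cap S=\emptyset$, then $\lm(x_Qf)=S\cup Q$.

(c) If $v_1,\dots,v_q$ are independent with pivot set $P\subseteq S$, then $\lm(D_{v_1}\cdots D_{v_q}f)=S\setminus P$. In particular $\partial_Sf=1$, so $f$ has weight at least $2^{n-|S|}$.

(d) The orbit of $f$ under a subgroup of index $h_0$ in $LTA(n)$ has at least $2^{|S|+\lambda(S)}/h_0$ elements.
\end{Le}
\begin{proof}
(a) The map $g$ sends each monomial to itself plus monomials of smaller value.

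(b) Multiplication by $x_Q$ adds the value of $Q$ to that of $S$, and adds no more to any other monomial.

(c) The operator sums the translates of $f$ over the span of the $v_a$. We may thus choose a basis with distinct pivots and treat one vector $v$ at a time. Let $i=p(v)$, and let $g\in LTA(n)$ be the linear map that sends $e_i$ to $v$ and fixes the other unit vectors. Then $(D_vf)\circ g=\partial_i(f\circ g)$. The operator $\partial_i$ kills the monomials without $x_i$ and preserves the order of the rest. Now apply (a).

(d) As in \cite{bardet}, consider the maps that add to each $x_i$, $i\in S$, an affine form $\ell_i$ in the variables $x_{i'}$ with $i'<i$ and $i'\notin S$. They form a subgroup of order $2^{|S|+\lambda(S)}$. View $f$ as a polynomial in the variables of $S$, whose coefficients are functions of the others. The coefficient of $x_S$ is $\partial_Sf=1$, so the map adds $\ell_i$ to the coefficient of $x_{S\setminus\{i\}}$. Distinct maps therefore give distinct words. At least a fraction $1/h_0$ of these maps lies in the given subgroup.
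\end{proof}

In the rest of this subsection, $C$ is a pre-transformation of a decreasing monomial code $C(M)$. Parts (a) and (d) give
\begin{equation}\label{real}
A_d(C)\ge\frac1{h_0(C)}\sum_{T\text{ realized}}2^{r+\lambda(T)}.
\end{equation}

\begin{Le}\label{prod}
Let $(v_1,\ell_1),\dots,(v_q,\ell_q)$ be admissible, where $q\ge0$ and the $v_a$ are independent with pivot set $P$. Then $\ell_1\cdots\ell_qD_{v_1}\cdots D_{v_q}$ maps $C$ into itself. If $K=[0,k-1]$ is disjoint from $P$ and $K\cup P\in M$, then $x_K\ell_1\cdots\ell_q\in C$.
\end{Le}
\begin{proof}
Number the pairs so that $p(v_1)\le\dots\le p(v_q)$. For $a<a'$, the form $\ell_a$ is invariant under translation by $v_{a'}$, so it commutes with $D_{v_{a'}}$. Hence the operator equals $(\ell_qD_{v_q})\cdots(\ell_1D_{v_1})$, which maps $C$ into itself.

For each $J\subseteq K$, some word of $C$ has leading monomial $J\cup P$. Its image under $D_{v_1}\cdots D_{v_q}$ has leading monomial $J$. These $2^k$ images are independent and involve only $x_0,\dots,x_{k-1}$, so they span all functions of these variables. Thus $D_{v_1}\cdots D_{v_q}f=x_K$ for some $f\in C$.
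\end{proof}

\begin{Le}\label{holes}
Suppose $h_0(C)=1$. Let $S\in M$ have size $r\ge1$, and let $0\le b\le\min\{2,\min S\}$. Put $J=[b,\max S]\setminus S$. Then $T=[b,\max S]\setminus(J+1)$ is realized.
\end{Le}
\begin{proof}
Take a word of $C$ with leading monomial $S$. It involves no variable above $\max S$. Apply $x_i\partial_{i+1}$ for all $i\in J$ in decreasing order. By Lemma~\ref{basic}, each step replaces $i+1$ with $i$ in the leading monomial. It also removes $x_{i+1}$ from the word, and later steps do not bring it back. We obtain $f\in C$ with $\lm(f)=T$ that involves only the variables of $[0,b-1]\cup T$.

Let $V$ be spanned by the monomials $x_Qx_{T\setminus I}$ with $Q\subseteq[0,b-1]$, $I\subseteq T$ and $|I|\ge2$. Since $|Q|\le|I|$ and $Q$ lies below $I$, the word $x_Q\partial_If$ belongs to $C$. It lies in $V$ and has leading monomial $Q\cup(T\setminus I)$. These words therefore span $V$, and $V\subseteq C$. Since $\partial_Tf=1$, there are functions $\varphi_i$ of $x_0,\dots,x_{b-1}$ such that, modulo $V$,
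\[
f\equiv x_T+\sum_{i\in T}\varphi_i\,x_{T\setminus\{i\}}\equiv\prod_{i\in T}(x_i+\varphi_i).
\]
The product lies in $C$, has weight $d$, and has leading monomial $T$.
\end{proof}

The last lemma is the source of the square root. It finds many independent admissible pairs using only the index of the surviving subgroup. A pair is \emph{supported on} $Y$ if its vector and its form involve only coordinates in $Y$.

\begin{Le}\label{match}
Let $m=\log h_0(C)$, $s=\lceil\sqrt{2m}\rceil+1$ and $w=3s$. Every $Y\subseteq[0,n-1]$ with $|Y|\ge w$ supports $|Y|-w$ admissible pairs whose vectors are independent and whose forms are independent.
\end{Le}
\begin{proof}
We first show that any $w$ indices support an admissible pair. Split them into the lowest, middle and highest $s$ indices $Y_1,Y_2,Y_3$. Let $\mathcal B$ consist of the matrices $\bm B$ supported on rows $Y_3$ and columns $Y_2$ with $\bm I+\bm B\in Aut(C)$. Define $\mathcal B'$ in the same way for rows $Y_2$ and columns $Y_1$. The matrices $\bm I+\bm B$ of either shape form a subgroup of $LTA(n)$ isomorphic to $\F^{s\times s}$. Hence $\mathcal B$ and $\mathcal B'$ are subspaces of codimension at most $m$.

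The commutator of $\bm I+\bm B$ and $\bm I+\bm B'$ is $\bm I+\bm B\bm B'$. So $\bm I+\bm X\in Aut(C)$ for every $\bm X$ in the span $\mathcal X$ of the products $\bm B\bm B'$. Regard $\mathcal X$ as a space of $Y_3\times Y_1$ matrices, and let $\bm\Phi\in\mathcal X^\perp$. The bilinear form
\[
(\bm B,\bm B')\mapsto\sum_{k\in Y_2}\ \sum_{i\in Y_3,\,i'\in Y_1}B_{ik}\Phi_{ii'}B'_{ki'}
\]
is a direct sum of $s$ copies of $\bm\Phi$, so its rank is $s\rank\bm\Phi$. It vanishes on $\mathcal B\times\mathcal B'$, so its rank is at most $2m\le s(s-1)$. Thus $\rank\bm\Phi\le s-1$.

We now use the character sum underlying analytic rank \cite{gw}. For independent uniform $u,v\in\F^s$ and $\bm\Phi\in\mathcal X^\perp$,
\[
\Pr[vu^{\top}\in\mathcal X]=\mathbb E\,(-1)^{v^{\top}\bm\Phi u}=\mathbb E\,2^{-\rank\bm\Phi}\ge2^{1-s}.
\]
But $\Pr[vu^{\top}=0]=2^{1-s}-2^{-2s}$. Hence $\mathcal X$ contains a matrix of rank one, which gives an admissible pair.

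Now suppose that the lemma fails for $Y$. The admissible pairs supported on $Y$ carry two matroids, one from their vectors and one from their forms. Edmonds' theorem \cite{edmonds} says that the largest common independent set has size $\min(\rho_1(E)+\rho_2(E^c))$, where $\rho_1,\rho_2$ are the rank functions and $E$ ranges over subsets of the ground set. So there are a space $V$ of vectors and a space $L$ of forms on $Y$ with
\[
\dim V+\dim L<|Y|-w,
\]
such that each admissible pair supported on $Y$ has $v\in V$ or $\ell\in L$. Choose $I,J\subseteq Y$ such that $\{e_i:i\in I\}$ spans a complement of $V$ and $\{x_i:i\in J\}$ spans a complement of $L$. Then $|I\cap J|>w$, so $I\cap J$ supports an admissible pair. This pair has $v\notin V$ and $\ell\notin L$, a contradiction.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{lower}}]
(a) To each $r$-set $S\in M$ we assign a realized $T$ and an integer $q\in[0,t]$, such that $\lambda(S)=\lambda(T)+q$ and $(T,q)$ determines $S$. Then (\ref{count}) and (\ref{real}) give $\Gamma(C)\le\sum_{q=0}^t2^q<2^{t+1}$.

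\emph{Case 1}: $r\le n-r$.

Let $k$ be the smallest index outside $S$. Apply Lemma~\ref{prod} to the pairs $(e_i,x_{i-1})$ with $i\in S$ and $i>k$. It gives $x_T\in C$ for
\[
T=[0,k-1]\cup\{i-1:i\in S,\ i>k\}.
\]
Put $q=r-k$. We recover $S$ by adding $1$ to the $q$ largest elements of $T$.

\emph{Case 2}: $r>n-r$.

Take $T$ from Lemma~\ref{holes} with $b=0$, and put $q=|J|\le n-r$. Since $\max S=r+q-1$, the pair $(T,q)$ determines $J$ and $S$.

(b) Let $m$ and $w$ be as in Lemma~\ref{match}, and let $S$ maximize $\lambda$ among the $r$-sets of $M$. We claim that some realized $T$ has $\lambda(T)\ge\lambda(S)-wn$.

\emph{Case 1}: $n-r<w$.

Here $\lambda(S)\le r(n-r)\le wn$, and $T=[0,r-1]$ is realized by Lemma~\ref{prod} with $q=0$.

\emph{Case 2}: $n-r\ge w$.

Let $i^*$ be the $w$-th smallest index outside $S$. Split $S$ into the part $S^-$ below $i^*$ and the part $S^+$ above it. Put
\begin{gather*}
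k=|S^-|=i^*+1-w,\\
K=[0,k-1],\qquad Y=[k,i^*]\cup S^+.
\end{gather*}
Since $|Y|=w+r-k$, Lemma~\ref{match} provides $r-k$ admissible pairs on $Y$ with independent vectors and independent forms. Their pivot set $P$ lies in $Y$, and $S^+$ consists of the $r-k$ largest elements of $Y$. Hence $K\cup P\preceq S$, and Lemma~\ref{prod} gives
\[
c=x_K\ell_1\cdots\ell_{r-k}\in C.
\]
This is a product of $r$ independent forms, so it has weight $d$. By Gaussian elimination, the equations $\ell_a=1$ can be rewritten to have distinct highest variables, which form a set $Q\subseteq Y$. Thus $c$ is an LTA image of $x_T$ for $T=K\cup Q$, and $T$ is realized.

Passing from $S^-$ to $K$ lowers each of $k$ elements by less than $w$. Passing from $S^+$ to $Q$ exchanges at most $w$ elements, all within $[k,n-1]$. So $\lambda(S)-\lambda(T)\le kw+w(n-k)=wn$, as claimed.

The sum (\ref{count}) has at most $N$ terms, so (\ref{real}) gives $\Gamma(C)\le2^mN^{w+1}$. We have $w\le3\sqrt{2m}+6$. Also $m\le\log|LTA(n)|\le n^2$, so $2^m\le N^{\sqrt m}$. The bound follows from $1+3\sqrt2<6$.
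\end{proof}

\subsection{Analysis on the Construction}
Let $5j\le n$. For $1\le a\le j$, define
\[
U_a=[3a-3,3a-1],\qquad Z_a=\{n-2a,\,n-2a+1\},
\]
with unions $U=[0,3j-1]$ and $Z=[n-2j,n-1]$. Put
\[
R_a=x_{U_a}\partial_{Z_a},\qquad \Psi_j=(1+R_1)\cdots(1+R_j).
\]
The $R_a$ commute and satisfy $R_a^2=0$, so $\Psi_j$ is an involution. Each $R_a$ sends a monomial to zero or to a smaller monomial. Hence $\Psi_j$ preserves leading monomials, and $\Psi_jC(M)$ is a pre-transformation of $C(M)$. The code (\ref{twist}) is $\Psi_1RM(r,n)$.

The next lemma shows that $\Psi_j$ creates no new minimum-weight word in an RM code, and it restricts the old ones that remain.

\begin{Le}\label{flat}
Let $c\in\Psi_jRM(r,n)$ have weight $d$, and let $S=\lm(c)$. Then $c\in RM(r,n)$, $|S|=r$, and
\[
|U\cap S|+|Z\setminus S|\ge j.
\]
\end{Le}
\begin{proof}
We first show that the support of $c$ is a flat. We use induction on $j$, allowing all $n$ and $r$ and any pairwise disjoint triples $U_a$ and pairs $Z_a$ with $U_a$ below $Z_a$. The case $j=0$ is the classical one. Let $\Psi'$ be the product of the first $j-1$ factors.

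\emph{Case 1}: $\partial_{Z_j}c=0$.

Then $\Psi'c=\Psi_jc\in RM(r,n)$, and the induction hypothesis applies.

\emph{Case 2}: $\partial_{Z_j}c\ne0$.

Let $\emptyset\ne E\subseteq Z_j$. Since $\partial_ER_j=0$, the word $\Psi'\partial_Ec=\partial_E\Psi_jc$ has degree at most $r-|E|$. As a function of the variables outside $E$, $\partial_Ec$ is therefore a nonzero word of $\Psi'RM(r-|E|,n-|E|)$. Its weight is at least $d$ by Lemma~\ref{basic}(c). Its support lies in the projection of the support of $c$ that forgets the coordinates in $E$. Hence this projection is injective, its image is the support of $\partial_Ec$, and the image is a flat by induction.

Taking $E=Z_j$, we see that the support of $c$ is the graph of a pair of Boolean functions on a flat. Taking $|E|=1$, we see that the graph of each of them is a flat. Both functions are thus affine, and the induction is complete. It follows that $c\in RM(r,n)$ and $|S|=r$.

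For the inequality, call $a$ \emph{high} for a set if the set meets $U_a\cup Z_a$ exactly in $Z_a$, and \emph{low} if it meets it exactly in $U_a$. Let $S$ have $\alpha$ high and $\beta$ low indices. A low index contributes $5$ to $|U\cap S|+|Z\setminus S|$, and an index of neither kind contributes at least $1$. So it suffices to prove $\alpha\le\beta$.

Write $R_a=R_a'+R_a''$, where $R_a'$ agrees with $R_a$ on the monomials for which $a$ is high and kills all others. Then $R_a''$ does not raise the degree, and $1+R_a'=(1+R_a'')(1+R_a)$. Operators with different $a$ commute. Hence
\[
c'=\prod_a(1+R_a')\,c=\prod_a(1+R_a'')\,\Psi_jc
\]
has degree at most $r$.

Let $I$ be the set of the $\alpha+\beta$ high or low indices of $S$. For $B\subseteq I$, obtain $S_B$ from $S$ by making the indices in $B$ low and those in $I\setminus B$ high. Then $|S_B|=r+|B|-\beta$. Let $\varphi(B)$ and $\psi(B)$ be the coefficients of $x_{S_B}$ in $c$ and $c'$. Both vanish for $|B|>\beta$, the function $\varphi$ is not identically zero, and
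\[
\psi(B)=\sum_{B'\subseteq B}\varphi(B').
\]
So $\psi$ is a nonzero Boolean function of degree at most $\beta$ in the indicator vector of $B$, and hence also in that of $I\setminus B$. We finish as in the proof of the algebraic immunity of majority \cite{dms}. A nonzero function of degree at most $\beta$ is nonzero at a point of weight at most $\beta$, namely the indicator of one of its monomials of least degree. Thus $\psi(B)\ne0$ for some $B$ with $|I\setminus B|\le\beta$. This gives $\alpha\le|B|\le\beta$.
\end{proof}

\begin{Le}\label{inv}
Let $M$ be decreasing, and put
\[
H=\AAut(M)\cap BLTA((3j,n-5j,2j),n).
\]
Then $\Psi_jC(M)$ is invariant under a subgroup of index at most $2^{16j^2}$ in $H$. For $j=1$ it is invariant under all of $H$.
\end{Le}
\begin{proof}
Send $g\in H$ to its affine action on the coordinates in $U$ and to the last diagonal block of its matrix $\bm A$. This is a homomorphism, and its image has at most $2^{9j^2+3j+4j^2}\le2^{16j^2}$ elements. An element of the kernel fixes $x_i$ for $i\in U$ and has $\bm Ae_i=e_i$ for $i\in Z$. It commutes with every $R_a$, so it preserves $\Psi_jC(M)$.

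Now let $j=1$, $g\in H$, $f\in C(M)$ and $f'=f\circ g\in C(M)$. The matrix $\bm A$ preserves the span of $e_{n-2}$ and $e_{n-1}$, so $g$ commutes with $\partial_Z$. Also $x_U\circ g=x_U+\eta$, where $\eta$ has degree at most $2$ in $x_0,x_1,x_2$. The operator $\eta\partial_Z$ replaces $x_{n-2}x_{n-1}$ with products of at most two lower variables. Thus $\eta\partial_Zf'$ lies in $C(M)$. It is fixed by $\Psi_1$, because it does not involve $x_{n-1}$. Therefore
\[
(\Psi_1f)\circ g=\Psi_1(f'+\eta\partial_Zf')\in\Psi_1C(M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{constr}}]
Define the $r$-sets
\begin{align*}
E_1&=[n-r-1,n-1]\setminus\{n-2j-1\},\\
E_2&=\{3j\}\cup[n-r+1,n-1].
\end{align*}
Let $M$ consist of all $S$ with $|S|\le r$, $E_1\not\preceq S$ and $E_2\not\preceq S$. This set is decreasing, and we take $C=\Psi_jC(M)$. There are $r-2j+1$ sets of size $r$ above $E_1$ in the partial order, and each has minimum at least $n-r-1$. There are $n-r-3j+1$ above $E_2$, and each contains $[n-r+1,n-1]$. So fewer than $n$ monomials are deleted.

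By this description, the transposition $(n-2j-1,n-2j)$ moves $E_1$ into $M$, and $(3j-1,3j)$ moves $E_2$ into $M$. Neither is an automorphism of $C(M)$. The block profile in (\ref{li}) thus has a boundary at both places, so $H=\AAut(M)$ in Lemma~\ref{inv}. This proves the claims on $h(C)$.

For an $r$-set $S$, let $\mu(S)=r(n-r)-\lambda(S)$. It counts the pairs $i<i'$ with $i\in S$ and $i'\notin S$. The set
\[
\{n-r-2,\,n-r\}\cup[n-r+2,n-1]
\]
lies in $M$ and has $\mu=3$. Hence $A_d(C(M))\ge2^{r+r(n-r)-3}$.

Let $S$ be the leading monomial of a word of weight $d$ in $C\subseteq\Psi_jRM(r,n)$. The middle interval $[3j,n-2j-1]$ contains at least $t-5j$ elements of $S$ and at least $t-5j$ non-elements. So each index in $U\cap S$ or $Z\setminus S$ forms at least $t-5j$ of the counted pairs with the middle interval. By Lemma~\ref{flat},
\[
\mu(S)\ge j(t-5j)+\mu'(S),
\]
where $\mu'$ counts the pairs inside the middle interval.

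There are at most $2^{5j}$ choices of $S\cap(U\cup Z)$. For each choice, the sum of $2^{-\mu'}$ over the middle parts is a Gaussian binomial coefficient evaluated at $1/2$. It is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. By Lemma~\ref{flat} again, each $S$ accounts for at most $2^{r+\lambda(S)}$ words. Therefore
\[
A_d(C)\le2^{r+r(n-r)}\,2^{5j+2-j(t-5j)},
\]
and the bound on $\Gamma(C)$ follows.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{exact}}]
Let $C$ be an LTA-invariant linear code with the given parameters, and let $M$ be its set of leading monomials. The code is closed under $\partial_i$ and under $x_{i'}\partial_i$ for $i'<i$, so $M$ is decreasing by Lemma~\ref{basic}. The minimum distance forces its largest degree to be $r$. The dimension then forces $C(M)=RM(r,n)$.

Call an $r$-set \emph{exceptional} if it contains $n-2$ and $n-1$ and avoids $0$, $1$ and $2$. We show that every other $r$-set $T$ is realized.

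\emph{Case 1}: $b=\min T\le2$.

Let $J=\{i-1:i\in[b,n-1]\setminus T\}$, a subset of $[b,n-2]$. Apply Lemma~\ref{holes} to $b$ and the $r$-set $S=[b,n-1]\setminus J$.

\emph{Case 2}: $T$ misses $n-2$ or $n-1$.

Let $T'=T\setminus\{n-1\}$. Then $(T'+1)\cup(T\setminus T')$ is an $r$-set, so it is the leading monomial of some $f\in C$. By Lemma~\ref{prod}, $x_{T'}\partial_{T'+1}f\in C$. By Lemma~\ref{basic}(c), this word is $x_T$ if $n-1\notin T$. Otherwise it is $x_{T'}(x_{n-1}+\varphi)$, where $\varphi$ is a function of $x_0,\dots,x_{n-2}$. In both cases it has weight $d$ and leading monomial $T$.

By (\ref{real}), $A_d(C)$ is at least the sum of $2^{r+\lambda(T)}$ over the non-exceptional $r$-sets. The code (\ref{twist}) has the RM parameters, and Lemma~\ref{inv} gives its invariance. By Lemma~\ref{flat} with $j=1$, it meets this bound.

An exceptional set has $\lambda=2(n-r)+3(r-2)+\lambda'$, where $\lambda'$ is computed inside $[3,n-3]$. The exceptional sets thus contribute $2^{2n+2r-6}\gb{n-5}{r-2}$ to (\ref{count}), which proves (\ref{opt}). Their share of $A_d(RM(r,n))$ is
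\[
\frac{\prod_{i=0}^{1}(1-2^{i-r})\prod_{i=0}^{2}(1-2^{i+r-n})}{\prod_{i=0}^{4}(1-2^{i-n})}.
\]
This is at least $1-3\cdot2^{-r}-7\cdot2^{r-n}\ge1-10\cdot2^{-t}$.
\end{proof}

\section{Conclusion}
We determined how far the complete affine automorphism group of a decreasing monomial code can be carried over to its pre-transformations. The best possible gain is of order $\sqrt N$ when the whole group is kept. When a subgroup of index $h\le2^{n^2}$ is kept, the exponent of $N$ in the best gain is of order $\sqrt{1+\log h}$. The bounds hold for every decreasing information set, and the codes that match them have information sets close to those of RM codes. The best constant in the exponent, and the error rates of the new codes under AE decoding, remain open.

\end{document}
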